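# The thermodynamic cost of suppressing information fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information that the present state of a noisy system carries about its future varies between trajectories. We determine how much dissipation is needed to suppress this variation. We consider overdamped Langevin dynamics on an $N$-dimensional torus, fix a smooth positive steady state and a nondegenerate noise, and allow any smooth time-independent drive that preserves the steady state. The task is to keep the variance of the pointwise mutual information below a small $\epsilon$ at all lags in $[\tau/(24N),\tau]$, while retaining at least one nat. For $N\ge3$ this requires entropy production $\Sigma\tau\gtrsim\epsilon^{-2}$. For $N=2$ it requires $\Sigma\tau\gtrsim\epsilon^{-4}$, and for $N=1$ it is impossible. Explicit drives attain both exponents, up to logarithms, at all sufficiently short lags. The lower bound rests on an inequality for general stationary Markov processes, which limits the rate of forgetting through the information fluctuations over a window of lags.

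---

Thermodynamic uncertainty relations put a price on the precision of currents [1]. Nicoletti and Busiello [2] recently asked whether the reliability of information has a price too. They studied the variance $\mathcal F_\tau$ of the pointwise mutual information (pMI) between states separated by a lag $\tau$, and expanded it to first order in $\tau$ in terms of entropy production and traffic. The expansion contains a noise contribution $N/2$, which appears as a floor in their example of a driven ring. They leave open what can be achieved with a limited energy budget.

Here, we solve this control problem at fixed steady state and noise, up to logarithmic factors, when reliability is required over a window of lags. No expansion in the lag or in the driving is used. A positive floor exists only for one degree of freedom. With two or more, dissipation can remove the fluctuations, at a cost that diverges as a power law.

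The closest earlier bounds do not give this cost. The uncertainty relation for state observables of Koyuk and Seifert [3] (see also [4]), applied to the pMI, bounds $\mathcal F_\tau$ from below in proportion to the squared rate of information loss. It becomes empty when that rate is small, which is where our optimal drives operate. Boes, Ng and Wilming [5] showed that lowering the variance of surprisal requires an increase of entropy, but their lower bound stays finite as the variance tends to zero.

## I. Information fluctuations at fixed steady state and noise

Fix a smooth positive density $p_{\rm st}$ and a smooth positive-definite diffusion matrix $D(x)$ on the torus $\mathbb R^N/\mathbb Z^N$. The smooth Itô dynamics with this noise and this steady state are

$$\dot x_t=D\nabla\log p_{\rm st}+\nabla\!\cdot\!D+v+\sqrt{2D}\,\xi_t,\qquad \nabla\!\cdot(p_{\rm st}v)=0. \tag{1}$$

We call $v$ the *drive*. It produces entropy at the rate $\Sigma=\int p_{\rm st}\,v\cdot D^{-1}v$. For the stationary process, define

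$$k_t(x,y)=\frac{p(x_t=y\,|\,x_0=x)}{p_{\rm st}(y)},\qquad i_t=\log k_t(x_0,x_t),$$

$$I_t=\langle i_t\rangle,\qquad \mathcal F_t=\langle i_t^2\rangle-I_t^2,\qquad R_t=-\frac{dI_t}{dt}.$$

Thus $i_t$ is the pMI, $I_t$ the mutual information, and $R_t$ the rate of forgetting. The function $I_t$ is nonincreasing and convex (see Methods).

For constant $D$, the expansion of Ref. [2] reads

$$\mathcal F_\tau\simeq N/2+\mathcal F_H-2\tau(\Sigma-4\mathcal T), \tag{2}$$

where $\mathcal F_H$ is the variance of $\log p_{\rm st}$ and $\mathcal T$ is the traffic. As noted there, the last term can be written through a Fisher information: $\Sigma-4\mathcal T=\langle\nabla\log p_{\rm st}\cdot D\nabla\log p_{\rm st}\rangle$. Hence Eq. (2) takes the same value for every drive in Eq. (1), and it registers dissipation only through changes of the steady state. To isolate the effect of dissipation, we keep $p_{\rm st}$ and $D$ fixed and optimize over $v$ at finite $\Sigma\tau$.

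We measure reliability over a window of fixed relative width,

$$\mathcal F^*_\tau=\max_{\tau/(24N)\le t\le\tau}\mathcal F_t ,$$

so that it does not depend on reading the system at one exact time. We also require $I_\tau\ge1$, which excludes the trivial strategy of erasing all information. The positive constants $c,C,s_0$ depend only on $N$, $p_{\rm st}$ and $D$, and $c,C$ may change from line to line.

## II. Dissipative cost of reliable predictability

### A. The cost law

Set

$$\gamma_1=0,\qquad \gamma_2=\tfrac14,\qquad \gamma_N=\tfrac12\quad(N\ge3).$$

**Theorem 1.** *For the dynamics (1), the following hold.*

*(a) For every drive and every lag with $I_\tau\ge1$,*

$$\mathcal F^*_\tau\ \ge\ c\,(1+\Sigma\tau)^{-\gamma_N}. \tag{3}$$

*(b) If $N\ge2$, $s\ge s_0$ and $0<\tau\le s^{-2\gamma_N}$, there is a smooth drive with $\Sigma\tau\le s$ and*

$$\mathcal F^*_\tau\le C(\log s)^{7/2}\,s^{-\gamma_N},\qquad I_\tau\ge 1+N\log\frac{s^{-\gamma_N}}{\sqrt\tau}. \tag{4}$$

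*(c) For every drive and every lag with $I_\tau\ge1$,*

$$I_\tau\le N\log\frac{C\,\mathcal F^*_\tau}{\sqrt\tau}. \tag{5}$$

*(d) For every drive and every lag with $I_\tau\ge1$, the fluctuations at that single lag obey $\mathcal F_\tau\ge c/[S\log(eS)]$, where $S=(1+\Sigma\tau)^{2\gamma_N}$.*

Parts (a) and (b) give the costs $\epsilon^{-2}$ and $\epsilon^{-4}$ stated in the abstract. For $N\ge2$, dissipation can remove both $N/2$ and $\mathcal F_H$ without changing the steady state. This does not conflict with Eq. (2), which takes $\tau\to0$ at a fixed drive, whereas our drives are adapted to the lag.

Part (c) identifies a second price. An undriven system retains $I_\tau=N\log(1/\sqrt\tau)+O(1)$ at short lags. Reducing the fluctuations to $\epsilon$ forfeits at least $\log(1/\epsilon)-C$ nats per degree of freedom, however much energy is spent. The drives in (b) attain this bound too, up to a term of order $\log\log(1/\epsilon)$.

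### B. Fluctuations limit the rate of forgetting

The central step uses only the Markov property. It therefore also holds for irreducible jump processes on finite state spaces.

**Theorem 2.** *Consider a stationary continuous-time Markov process with positive densities $k_t$ relative to its stationary law, and with $I_t$ finite and differentiable for $t>0$. If $\tau\ge3\theta>0$, then*

$$\theta R_\tau\ \le\ C_*\,(1+I_\theta-I_{2\theta})\;e^{3(I_{\tau-2\theta}-I_\tau)}\sup_{\theta\le t\le\tau}\mathcal F_t , \tag{6}$$

*where $C_*$ is a numerical constant.*

In particular, if a system loses a bounded amount of information across the window, its final rate of forgetting is at most proportional to its fluctuations. This holds at any level of dissipation.

The idea is the following. Small fluctuations mean that the future state is nearly uniform over a set of candidates. Observing the system slightly later can then improve the prediction only by ruling candidates out. To rule out a distant candidate, however, the observation must rule out most routes to it. These routes make up a definite fraction of the near-future candidates, and a slightly later observation rarely excludes so many. The proof is in Methods.

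### C. From forgetting to dissipation

Nash's heat-kernel bound (see Methods) gives a constant $C_0$, independent of the drive, such that $I_t\le N\log(C_0/\sqrt t)$ whenever $I_t\ge1$. For $I_\tau\ge1$, define the *blur*

$$b=\frac{C_0\,e^{-I_\tau/N}}{\sqrt\tau}\ \ge1 .$$

It is the linear size of the propagator in units of the diffusion length. The same bound gives

$$I_t-I_\tau\le N\log\big(b\sqrt{\tau/t}\big),\qquad 0<t\le\tau. \tag{7}$$

We need two further estimates, both proved in Methods. The first expresses that a flat propagator has an edge. A wide edge produces fluctuations, and a sharp edge produces forgetting.

**Lemma 1.** *If $I_\tau\ge1$ and $\mathcal F_\tau\le1/32$, then $\mathcal F_\tau\cdot\tau R_\tau\ge c/b^2$.*

The second limits the blur that a given budget can produce.

**Lemma 2.** *If $I_\tau\ge1$ and $\mathcal F_\tau\le1$, then $b\le C(1+\Sigma\tau)^{\gamma_N}$.*

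*Proof of Theorem 1(a), (c) and (d).* Write $\epsilon=\mathcal F^*_\tau$. Part (c) is the statement $\epsilon\ge c/b$. Since $b\ge1$, we may assume $\epsilon\le\min(1/32,1/b)$.

We apply Theorem 2 twice. First take $\theta=\tau/(24N)$ and the window $[\theta,\tau/3]$, whose length is $(8N-1)\theta$. Convexity and Eq. (7) give

$$I_{\tau/3-2\theta}-I_{\tau/3}\le\frac{2\,(I_\theta-I_\tau)}{8N-1}\le\frac27\log\big(b\sqrt{24N}\big).$$

Equation (7) also gives $1+I_\theta-I_{2\theta}\le C\log(eb)$. Therefore

$$\tau R_{\tau/3}\le C\log(eb)\,b^{6/7}\epsilon\le C .$$

By convexity, $I_{\tau/3}-I_\tau\le C$. Theorem 2 on the window $[\tau/3,\tau]$ now yields $\tau R_\tau\le C\epsilon$. Lemma 1 then gives $\epsilon^2\ge c/b^2$, which proves (c).

Part (a) is trivial if $\mathcal F_\tau>1$. Otherwise it follows from (c) and Lemma 2.

For (d), we may assume $\mathcal F_\tau\le1/32$. Convexity and Eq. (7) give $\tau R_\tau\le2(I_{\tau/2}-I_\tau)\le C\log(eb)$. Lemma 1 yields $\mathcal F_\tau\ge c/[b^2\log(eb)]$, and Lemma 2 completes the proof. ∎

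## III. Optimal dissipative control

We divide the state space into $K^N$ cells of equal stationary probability and stir each cell separately. If a trajectory forgets its position within its cell but does not leave it, its pMI equals $N\log K$.

The stirring uses thin pipes, each carrying two opposite streams. Noise moves the state between the streams, as in Taylor dispersion [6]. Let the cells be $\ell$ pipe spacings wide. For $N\ge3$, straight pipes of length about $\ell$ can run in all coordinate directions without meeting, as in the Mikado flows of Daneri and Székelyhidi [7]. In the plane we use one winding pipe of length about $\ell^2$. It needs a proportionally faster stream, which accounts for the different exponent.

**Lemma 3.** *Let $N\ge2$. There is a constant $C_1\ge1$ with the following property. For all sufficiently large integers $\ell$ and all integers $K\ge2$, with $h=1/(K\ell)$, some smooth drive satisfies $\Sigma h^2\le C\ell^{1/\gamma_N}$ and*

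$$\big\langle(i_t-N\log K)^2\big\rangle\le C\,\frac{t}{h^2}\,\frac{\log^2\ell}{\ell}\qquad\text{for}\quad C_1\log\ell\le\frac t{h^2}\le\ell . \tag{8}$$

*Proof of Theorem 1(b).* Take $\ell=\lfloor c_1(s/\log s)^{\gamma_N}\rfloor$, where $c_1\le1$ is a small constant. Let $K$ be the least integer with $\tau/h^2\ge24NC_1\log\ell$. Since $\tau\ell^2\le1$, we have $K\ge2$, and hence $\tau/h^2\le96NC_1\log\ell$.

It follows that $\Sigma\tau\le C\ell^{1/\gamma_N}\log\ell\le s$ if $c_1$ is small enough. For large $s$, Eq. (8) applies throughout the window. It gives

$$\mathcal F^*_\tau\le C\,\frac{\log^3\ell}{\ell}\le C(\log s)^{7/2}s^{-\gamma_N},\qquad I_\tau\ge N\log K-1.$$

Finally, $K^2\ge(\log\ell)/(\tau s^{2\gamma_N})$, which gives the bound on $I_\tau$ in Eq. (4) for large $s$. ∎

## IV. Discussions

At fixed steady state and noise, reliable predictability has a definite thermodynamic price, and the exponent of that price depends only on the number of degrees of freedom. Dissipation buys reliability by blurring the state over a cell much wider than the diffusion length. The remaining fluctuations come from trajectories near the cell walls.

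Several questions remain open. If reliability is required at only one lag, parts (b) and (d) place the optimal decay exponent between $\gamma_N$ and $2\gamma_N$, and we have not determined it for $N\ge2$. We have not optimized the window ratio $24N$ or the logarithm in Eq. (4). Theorem 1 concerns the full state of a system on a torus, so unbounded state spaces and partially observed systems need further arguments.

## V. Methods

### A. Uniform coordinates and standard bounds

By the Markov property, $I_{t-\delta}-I_t$ equals the conditional mutual information $I(x_\delta;x_t|x_0)$. This is nonnegative and, by data processing, nonincreasing in $t$. Hence $I_t$ is nonincreasing and convex, a standard fact [8].

By Moser's theorem [9], a diffeomorphism of the torus maps $p_{\rm st}$ to the uniform density. It leaves the pMI and $\Sigma$ unchanged, and we use these coordinates for the dynamics (1) from now on. The generator becomes

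$$\mathcal L=\nabla\!\cdot\!A\nabla+u\cdot\nabla,\qquad\nabla\!\cdot u=0,\qquad\Sigma=\int u\cdot A^{-1}u .$$

Here $A$ is smooth and independent of the drive, with $c\le A\le C$. Write $\mathcal E(f)=\int\nabla f\cdot A\nabla f$, and let $\|\cdot\|$ be the $L^2$ norm. Because $u$ is divergence-free,

$$\frac d{dt}\|e^{t\mathcal L}f\|^2=-2\mathcal E(e^{t\mathcal L}f),\qquad R_t=\langle\nabla_y\log k_t\cdot A\nabla_y\log k_t\rangle. \tag{9}$$

Nash's argument [10] uses only the first identity, contraction in $L^1$, and the inequality $\|f\|^{2+4/N}\le C\|\nabla f\|^2\|f\|_1^{4/N}$ for functions of mean zero. On a cubic torus or a reflecting cube $\Omega$ of any side, it bounds the propagator by

$$\big|p_t(x,y)-1/|\Omega|\big|\le Ct^{-N/2}, \tag{10}$$

uniformly in $u$. Thus $e^{I_t}\le1+Ct^{-N/2}$. If $I_t\ge1$, this implies $e^{I_t}\le2Ct^{-N/2}$, which defines $C_0$, and also $t\le C$.

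Finally, for a trajectory lifted to $\mathbb R^N$, the Itô equation gives

$$x_t-x_0=\int_0^tu(x_{t'})\,dt'+\zeta_t,\qquad\langle|\zeta_t|^2\rangle\le C(t+t^2). \tag{11}$$

### B. Rate of forgetting: proof of Theorem 2

Let $\epsilon$ be the supremum in Eq. (6), and put

$$m=2\theta,\qquad\Delta=I_{\tau-m}-I_\tau,\qquad\delta=\frac{\theta\,e^{-\Delta}}{250\,(1+I_\theta-I_{2\theta})}.$$

Define $\alpha=I_{m-\delta}-I_m$ and $\beta=I_{\tau-\delta}-I_\tau$. Convexity gives

$$\delta R_\tau\le\beta\le\alpha\le e^{-\Delta}/250. \tag{12}$$

Let $\mathbb P$ be the law of $(x,x',z,y)=(x_0,x_\delta,x_m,x_\tau)$. Let $\mathbb Q$ have the same marginals for $(x,x')$ and for $(x,z,y)$, but make $x'$ independent of $(z,y)$ given $x$. Define

$$\rho=\frac{k_{m-\delta}(x',z)}{k_m(x,z)},\qquad r=\frac{k_{\tau-\delta}(x',y)}{k_\tau(x,y)},\qquad w=\frac{k_{\tau-m}(z,y)}{k_\tau(x,y)}.$$

Then $\rho=d\mathbb P/d\mathbb Q$ and $r=\mathbb E_{\mathbb Q}[\rho\,|\,x,x',y]$. The ratio $w$ is the density of the law of $z$ given $(x,y)$ relative to its law given $x$.

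Under $\mathbb P$, the logarithms of $\rho$, $r$ and $w$ have means $\alpha$, $\beta$ and $\Delta$. Each is a difference of two pMIs with lags in $[\theta,\tau]$, so each has variance at most $4\epsilon$.

Let $\phi(a)=a\log a-a+1\ge0$. We have $\phi(a)\le1$ for $a<1/4$, and $\phi(a)\le a\log^2a$ for $a\ge1/4$. Consequently,

$$\beta=\mathbb E_{\mathbb Q}\,\phi(r)\le\beta^2+4\epsilon+\mathbb Q(r<1/4). \tag{13}$$

To bound the last term, let $H=\{\rho<1/2\}$ and $q(x,x')=\mathbb Q(H|x,x')$. If $r<1/4$, Markov's inequality gives $\mathbb Q(H|x,x',y)>1/2$. On the other hand,

$$\mathbb Q(H|x,x',y)\le e^{\Delta+1}q(x,x')+\mathbb Q(w>e^{\Delta+1}|x,y).$$

So $r<1/4$ implies at least one of the events

$$E_1=\{\mathbb Q(w>e^{\Delta+1}|x,y)>1/4\},\qquad E_2=\{q>e^{-\Delta-1}/4\}.$$

Each has the same probability under $\mathbb P$ and $\mathbb Q$. The inequalities of Markov and Chebyshev give

$$\mathbb P(E_1)\le4\,\mathbb P(\log w>\Delta+1)\le16\epsilon.$$

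For $E_2$, consider

$$d(x,x')=\mathbb E_{\mathbb P}[\log\rho\,|\,x,x']=\mathbb E_{\mathbb Q}[\phi(\rho)\,|\,x,x']\ge\phi(1/2)\,q(x,x').$$

This variable has mean $\alpha$ and variance at most $4\epsilon$. On $E_2$ it exceeds $0.014\,e^{-\Delta}$, so $d-\alpha>0.01\,e^{-\Delta}$ by Eq. (12). Hence $\mathbb P(E_2)\le4\cdot10^4e^{2\Delta}\epsilon$.

Since $\beta\le1/250$, Eq. (13) now gives $\beta\le5\cdot10^4e^{2\Delta}\epsilon$. Together with $R_\tau\le\beta/\delta$, this proves Eq. (6) with $C_*=1.25\cdot10^7$. ∎

### C. Edge of the propagator: proof of Lemma 1

Let $W(x,y)=\log k_\tau(x,y)-I_\tau$ and $\chi=\min\{1,(4W+2)_+\}$. For fixed $x$, the set $\{y:\chi>0\}$ has volume at most $e^{1/2-I_\tau}\le e^{-1/2}$. So $\chi(x,\cdot)$ vanishes on a fixed fraction of the torus, and the Sobolev–Poincaré inequality gives

$$\|\chi(x,\cdot)\|_{N/(N-1)}\le C\,\|\nabla_y\chi(x,\cdot)\|_1 .$$

For $N=1$, the left side is the supremum norm.

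Let $a(x)=\mathbb P(|W|\le1/4\,|\,x_0=x)$. The function $\chi(x,\cdot)$ equals one on a set of volume at least $a(x)e^{-I_\tau-1/4}$. The left side is therefore at least $c\,a(x)e^{-I_\tau(N-1)/N}$. By Chebyshev's inequality, $\int a\ge1-16\mathcal F_\tau\ge1/2$.

For the right side, almost everywhere

$$|\nabla_y\chi|\le4e^{1/2-I_\tau}\,k_\tau\,|\nabla_y\log k_\tau|\,\mathbf 1_{|W|>1/4}.$$

Integrating over $x$, and using Cauchy–Schwarz and Eq. (9), we find

$$c\,e^{I_\tau/N}\le\big\langle|\nabla_y\log k_\tau|\,\mathbf 1_{|W|>1/4}\big\rangle\le C\sqrt{\mathcal F_\tau R_\tau}.$$

Squaring gives the claim. ∎

### D. Spreading at fixed dissipation: proof of Lemma 2

Suppose that $(x_0,x_\tau)$ lies, with probability at least a constant $c_0$, in a set of pairs of volume at most $V$. Then $k_\tau>c_0/(2V)$ with probability at least $c_0/2$. Since $\mathcal F_\tau\le1$, Chebyshev's inequality gives $e^{-I_\tau}\le CV$.

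Put $\sigma=1+\Sigma\tau$. It suffices to find such a set with $V\le C(\sqrt\tau\,\sigma^{\gamma_N})^N$. Recall that $\tau\le C$.

*Case $N\ge3$.* Equation (11) and stationarity give $\langle|x_\tau-x_0|^2\rangle\le C\tau\sigma$. Take the pairs within distance $C\sqrt{\tau\sigma}$ of each other.

*Case $N=1$.* Here $u$ is constant. Take the pairs with $y$ within distance $C\sqrt\tau$ of $x+u\tau$.

*Case $N=2$.* We use Korevaar's conformal method [11], in the following form due to Grigor'yan, Netrusov and Yau [12, Theorem 1.1].

> Let a compact metric space carry a non-atomic Borel probability measure, and suppose that every ball is covered by $M$ balls of half the radius. For every $n$ there are $n$ annuli $Z=\{r\le d(\cdot,o)<r'\}$, with $r\ge0$, each of measure at least $c(M)/n$, whose doubles $2Z=\{r/2\le d(\cdot,o)<2r'\}$ are pairwise disjoint.

Define a weight and a quadratic form on covectors by

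$$\omega=1+\frac{\tau|u|^2}{\sigma},\qquad G(p)=|p|^2+\frac{\tau(u\cdot p)^2}{\omega}.$$

Then $\int\omega\le C$ and $\det G\le2\sigma$. By uniformization, the Riemannian metric $G^{-1}$ is conformal to a flat metric on the torus. In every flat torus, the covering number $M$ is bounded by an absolute constant, and a ball of radius $r$ has area at most $\pi r^2$.

Apply the quoted theorem to this flat metric and to our uniform measure, with $2n$ annuli. Keep $n$ of them whose doubles have measure at most $1/n$. Let $g_j$ equal one on $Z_j$, vanish outside $2Z_j$, and be linear in the distance to the center in between.

The flat Dirichlet integral of $g_j$ is at most $8\pi$. In two dimensions this integral is conformally invariant, so $\int G(\nabla g_j)/\sqrt{\det G}\le8\pi$. Therefore

$$\int G(\nabla g_j)\le C\sqrt\sigma. \tag{14}$$

Let $f_t=e^{t\mathcal L}g_j$, which takes values in $[0,1]$. We have

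$$\frac d{dt}\int f_tg_j=-\int\nabla f_t\cdot A\nabla g_j-\int f_t\,u\cdot\nabla g_j .$$

By Eq. (9), $\int_0^\tau\mathcal E(f_t)\,dt\le\|g_j\|^2$. Hence

$$\langle g_j(x_0)g_j(x_\tau)\rangle\ge\|g_j\|^2-\|g_j\|\sqrt{\tau\mathcal E(g_j)}-\tau\int|u\cdot\nabla g_j| .$$

Now sum over $j$. We have $c\le\sum_j\|g_j\|^2\le1$ and $\tau|u\cdot\nabla g_j|\le\sqrt{\tau\omega\,G(\nabla g_j)}$. Cauchy–Schwarz, the disjointness of the doubles and Eq. (14) give

$$\mathbb P\Big((x_0,x_\tau)\in\bigcup_j2Z_j\times2Z_j\Big)\ge c-C\big(n\tau\sqrt\sigma\big)^{1/2}.$$

Choose $n=\lfloor c_2/(\tau\sqrt\sigma)\rfloor$, with $c_2$ small enough that the right side is at least $c/2$. The union has volume at most $1/n\le C\tau\sqrt\sigma$, as required. If this choice gives $n=0$, the set of all pairs already satisfies the required bound. ∎

### E. Mixing within a cell

This subsection and the next prove Lemma 3. We measure lengths in units of $h$ and times in units of $h^2$. The torus then consists of $K^N$ cubes $Q$ of side $\ell$. The bounds on $A$ and Eqs. (9)–(11) still hold.

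**Pipes.** Let $B\subset\mathbb R^{N-1}$ be the centered ball of radius $1/(4N+4)$. A *pipe* of length $L$ is a smooth volume-preserving embedding of $(-1,L+1)\times B$ into $Q$. We require that it stay at distance at least one from $\partial Q$, and that the embedding and its inverse have first derivatives bounded by $C$. Its coordinates are $(z,\eta)$, and its *body* is the part $0<z<L$.

For $N\ge3$, take $Q=(0,\ell)^N$ and $L=\ell-4$. Through every row of unit cubes of the core $(2,\ell-2)^N$ in direction $j$, run a straight pipe whose axis has transverse coordinates in $\mathbb Z+j/(N+1)$. Two pipes in different directions are separated along a third coordinate, so all the pipes are disjoint.

For $N=2$, take one curve made of parallel straight runs at a fixed spacing, joined by copies of a fixed smooth U-turn. Choose it with curvature $|\kappa|\le1$ and an embedded unit neighborhood, and let it sweep $Q$ up to a margin of fixed width. With arclength $z$ and normal distance $n$, the coordinate $\eta=n-\kappa(z)n^2/2$ makes the area element $dz\,d\eta$. This gives a pipe with $L\le C\ell^2$. Its body meets every square of some fixed side in $Q$ in area at least $c$.

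**The drive.** Fix $\psi\in C_c^\infty(B)$ with $\partial_1\psi=\pm1$ on nonempty open sets $B_\pm$. Let $\zeta\in C_c^\infty(-1,L+1)$ equal one on $[0,L]$, with $|\zeta|,|\zeta'|\le C$. In pipe coordinates, set

$$u=L\,\big(\zeta\,\partial_1\psi,\ -\zeta'\psi,\ 0,\dots,0\big),$$

and set $u=0$ outside the pipes. This field is smooth and divergence-free, and it equals $\pm L\partial_z$ on $(0,L)\times B_\pm$. Moreover $|u|^2\le CL^2\le C\ell^{1/\gamma_N}$, which is the claimed bound on $\Sigma$.

**Relaxation.** Let $\mathcal L_Q$ be the generator with reflecting walls, acting on complex functions of mean zero in $L^2(Q)$. We use Wei's theorem [13, Theorem 1.3]: if $\mathcal G$ generates a contraction semigroup on a Hilbert space, then

$$\|e^{t\mathcal G}\|\le e^{\pi/2-t\Psi},\qquad\Psi=\inf\{\|(\mathcal G-\mathrm i\lambda)f\|:\ \|f\|=1,\ \lambda\in\mathbb R\}.$$

We show that $\Psi\ge c$ for $\mathcal L_Q$, uniformly in $\ell$.

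Let $(\mathcal L_Q-\mathrm i\lambda)f=r$, with $\|f\|=1$ and $\|r\|\le1$. Pairing with $f$ and taking real and imaginary parts gives

$$\|\nabla f\|^2\le C\|r\|,\qquad|\mu|\le C,\quad\text{where }\mu=\lambda/L. \tag{15}$$

Fix a pipe with body $P$, and put $E_P=\|\nabla f\|_{L^2(P)}+\|r\|_{L^2(P)}$. Choose fixed functions $w_\pm\in C_c^\infty(B_\pm)$ of integral one, and let $f_\pm(z)=\int fw_\pm\,d\eta$. The Poincaré inequality on $B$ gives

$$\|f-f_\pm\|_{L^2(P)}\le CE_P. \tag{16}$$

Test the equation for $f$ against $\varphi(z)w_\pm(\eta)$, with $\varphi\in C_c^\infty(0,L)$. The result is

$$\pm Lf_\pm'-\mathrm i\lambda f_\pm=a_\pm-d_\pm' ,$$

where

$$a_\pm=\int(rw_\pm+\nabla f\cdot A\nabla w_\pm)\,d\eta,\qquad d_\pm=\int w_\pm\nabla f\cdot A\nabla z\,d\eta.$$

Both have norm at most $CE_P$ in $L^2(0,L)$. The functions $g_\pm=f_\pm\pm d_\pm/L$ therefore satisfy

$$\|g_\pm'\mp\mathrm i\mu g_\pm\|=\|a_\pm\mp\mathrm i\mu d_\pm\|/L\le CE_P/L .$$

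The Poincaré inequality on $(0,L)$, applied to $e^{\mp\mathrm i\mu z}g_\pm$, yields constants $c_\pm$ with $\|f_\pm-c_\pm e^{\pm\mathrm i\mu z}\|\le CE_P$. By Eq. (16),

$$\|c_+e^{\mathrm i\mu z}-c_-e^{-\mathrm i\mu z}\|\le CE_P .$$

The squared distance from $e^{\mathrm i\mu z}$ to the multiples of $e^{-\mathrm i\mu z}$ is $L[1-\operatorname{sinc}^2(\mu L)]$, where $\operatorname{sinc}a=\sin a/a$. Its squared distance to the constants is $L[1-\operatorname{sinc}^2(\mu L/2)]$. The latter is no larger, because $|\operatorname{sinc}2a|\le|\operatorname{sinc}a|$. Hence $f$ is within $CE_P$ of a constant in $L^2(P)$.

Let $E=\|\nabla f\|+\|r\|$. For $N=2$, Poincaré inequalities on squares of fixed side show that $f$ is within $CE$ of a constant on all of $Q$.

For $N\ge3$, Poincaré inequalities on unit cubes extend the estimate from each pipe to its row. Thus $\|f-\Pi_jf\|\le CE$ on the core, where $\Pi_j$ averages over the $j$th coordinate. The $\Pi_j$ are contractions, so $\|f-\Pi_1\cdots\Pi_Nf\|\le CE$ there. Poincaré inequalities on cubes of fixed side extend this bound to the margin.

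In both cases, since $f$ has mean zero, $1=\|f\|\le CE\le C\|r\|^{1/2}$ by Eq. (15). This proves $\Psi\ge c$.

Finally, we apply Eq. (10) over the first and last unit of time, and Wei's theorem in between. The reflected propagator then obeys

$$|p^Q_t(x,y)-\ell^{-N}|\le Ce^{-ct},\qquad t\ge2. \tag{17}$$

### F. Leakage between cells and variance of the pMI

Let $f_t(x)$ be the probability of staying in $Q$ until time $t$, and let $m=\int_Q(1-f_t)$. The energy identity with absorbing walls gives

$$\int_0^t\mathcal E(f_{t'})\,dt'=\tfrac12\int_Q(1-f_t^2)\le m .$$

Let $\chi=\min\{1,\operatorname{dist}(\cdot,\partial Q)\}$. Since $u\cdot\nabla\chi=0$, we have $\frac d{dt}\int f_t\chi=-\int\nabla f_t\cdot A\nabla\chi$. Therefore

$$m\le\int_Q(1-\chi)+\sqrt{m\,t\,\mathcal E(\chi)},$$

and so $m\le C(1+t)\ell^{N-1}$.

The true propagator $p_t$ and the reflected one both dominate the absorbed propagator. They thus differ by at most $2(1-f_t(x))$ in $L^1(dy)$.

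Define $g=\ell^Np_t=k_t/K^N$ and $d\nu=(K\ell^2)^{-N}dx\,dy$, so that $(x_0,x_t)$ has law $g\,d\nu$. Let $U$ be the set of pairs lying in a common cell. The leakage bound and Eq. (17) give, for a large enough $C_1$,

$$\int|g-\mathbf 1_U|\,d\nu\le Ct/\ell,\qquad C_1\log\ell\le t\le\ell. \tag{18}$$

We must bound $\langle\log^2g\rangle=\int g\log^2g\,d\nu$. Put $\vartheta=1/(N+2)$ and $g_0=\ell^{-14/\vartheta}$. By Eq. (10), $g\le C\ell^N$. Wherever $g\ge g_0$, it follows that

$$g\log^2g\le C\log^2\ell\;|g-\mathbf 1_U| .$$

By Eq. (18), this region contributes at most $Ct\log^2\ell/\ell$.

For the remaining region, let $\varrho=1+\operatorname{dist}(x,y)$. Equation (11), with $t\le\ell$ and $|u|\le C\ell^2$, gives $\langle\varrho^2\rangle\le C\ell^6$. By Hölder's inequality,

$$\langle g^{-\vartheta}\rangle\le\langle\varrho^2\rangle^{1-\vartheta}\Big(\int\varrho^{-2(N+1)}d\nu\Big)^{\vartheta}\le C\ell^6 .$$

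For $g<g_0$ we have $\log^2g\le Cg^{-\vartheta/2}\le C\ell^{-7}g^{-\vartheta}$. This region therefore contributes at most $C/\ell$. Since $\log g=i_t-N\log K$, Eq. (8) follows. ∎
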